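\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\be}{\mathbf{e}}

\begin{document}

\title{LGFusion: Every Zone Attains Its Minimax Risk\\ with One Gradient per Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geographic federated learning trains one model per zone and lets similar zones exchange gradients. Serving each zone as well as possible seems to require a separate training run for each, and methods such as SGFusion are designed around the resulting trade-off between utility and scalability. This paper shows that, for strongly convex learning, the extra gradients are unnecessary. Given $K$ zones of unequal sizes and a metric bounding the distances between their optimal models, we determine the dimension-free minimax excess risk of every individual zone. One run of our algorithm, Localized Gradient Fusion (\textbf{LGFusion}), attains all $K$ risks and evaluates at most one gradient per sample. The benchmark for each zone is an estimator that sees all raw data, has unlimited computation, and serves that zone alone. The bounds match up to a universal constant on every metric for Lipschitz losses, and at every level of smoothness on dendrograms and planar maps. In all other cases they match within $O(\log^2K)$. For Lipschitz losses we also determine the minimax value of every weighted sum of zone risks. The lower bounds use an iterated secret-sharing construction.
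\end{abstract}

\section{Introduction}

Zone-based federated learning (FL) divides physical space into zones and trains a model for each \cite{jiang}. A zone with little data must borrow from others. Nguyen et al.\ \cite{sgf} ask how zones should share gradients so that utility improves while the system remains scalable. Their algorithm, SGFusion, arranges the zones in a dendrogram and lets each zone request gradients from a few similar ones. It performs well empirically. Its convergence bound, however, is smallest when no gradients are shared. It therefore leaves open how much a zone can gain and what the gain must cost.

\textbf{Challenges.} The natural benchmark for a zone is the risk it could reach if the whole system worked for it alone. Meeting this benchmark for all $K$ zones by separate runs can take $K$ gradients per sample. Even, Massouli\'e and Scaman \cite{even} identify this obstacle and avoid it by controlling only the average risk. Moreover, the benchmark itself is unknown for general similarity structures unless the losses are well conditioned. The difficulty is that nearby minimizers do not imply nearby gradients, and each zone knows its own minimizer only imperfectly. What a zone can learn from a neighbor thus depends on what that neighbor can learn from others.

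\textbf{Contributions.} We work with strong convexity, bounded gradients and bounded distances between minimizers, as in \cite{sgf}, and allow a different distance bound for each pair of zones.
\begin{enumerate}
\item We define a \emph{critical radius} $\delta_z$ that determines the minimax risk of zone $z$. One run of LGFusion attains this risk for all zones with at most one gradient per sample (Theorem~\ref{thm:main}). The factor lost is a universal constant on every metric for Lipschitz losses. It is a universal constant at every smoothness on the two geometries of zone-based FL, dendrograms and planar maps.
\item For Lipschitz losses, the minimax value of every weighted sum of zone risks is, up to a universal constant, the value of an explicit convex program. Its multipliers give the fusion weights (Theorem~\ref{thm:weights}).
\item On balanced dendrograms we solve for $\delta_z$ (Corollary~\ref{cor:tree}). Under the uniform distance bound of \cite{sgf}, this gives a square-root law: if collaboration divides the minimax average risk by $S$, it divides the minimax risk of a given zone by order $\sqrt S$.
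\end{enumerate}
The main new tool is Lemma~\ref{lem:hard}. It turns a feasible point of a geometric program into a learning problem that is hard for every estimator.

\section{Background and Related Work}

Let $Z$ be a set of $K$ zones. Zone $z$ holds $n_z$ samples from a distribution $\mathcal D_z$, and all samples are independent. Its objective and excess risk are
\[
F_z(\theta)=\E_{\xi\sim\mathcal D_z}\ell(\theta,\xi)+\tfrac\mu2\|\theta\|^2,\qquad
\cE_z(\theta)=F_z(\theta)-F_z(\theta_z^*),\qquad \theta\in\R^D,
\]
where $\mu>0$ and $\theta_z^*$ minimizes $F_z$. The loss has Lipschitz constant $G$ and smoothness $L\in[0,\infty]$, where $L=\infty$ imposes no smoothness. A known metric $\tau$ on $Z$ bounds the distances between minimizers. We write
\[
B(z,r)=\{y:\tau_{zy}\le r\},\qquad n(S)=\sum_{y\in S}n_y,\qquad N=n(Z),\qquad u_S=\frac G{\sqrt{n(S)}},\qquad u_z=u_{\{z\}}.
\]
Local training has excess risk $O(u_z^2/\mu)$. The symbol $\asymp$ hides universal constants.

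\textbf{Personalized FL.} Chen et al.\ \cite{chen} obtain minimax individual and average risks for one heterogeneity radius and comparable sample sizes, treating smoothness and strong convexity as constants. A factor $\sqrt K$ between individual and average risk appears in their upper bounds for FedProx. Even et al.\ \cite{even} allow pairwise similarities. Their strongly convex bounds match at condition number one, and their individual guarantees assume uniformly close gradients. Recent methods learn collaboration weights from data for one target client \cite{kiselman,fermanian}.

\textbf{Graph-based multi-task learning.} Coupling tasks through a graph Laplacian, and mixing gradients with the inverse of a regularized Laplacian, are established ideas \cite{evgeniou,cavallanti,wang}. Our inner update has this form and is closest to that of Wang et al.\ \cite{wang}. These works take the graph weights as given and study the total loss. We optimize both edge and zone weights, and compare the outcome for each zone with all estimators.

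\textbf{Borrowed tools.} We use dual averaging \cite{xiao}, the duality between edge weights and Lipschitz embeddings \cite{sun}, and the greedy choice of disjoint balls of Mettu and Plaxton \cite{mettu}. The lower bound builds on Shamir's secret sharing \cite{shamir}. Secret sharing has been used for computational separations in multi-task learning \cite{bairaktari}, and convex losses with exponentially many candidate directions appear in \cite{feldman}.

\textbf{Padded partitions.} The metric $\tau$ is \emph{$\beta$-padded}, where $\beta\ge1$, if the following holds for every $s>0$. There is a random partition of $Z$ into parts of diameter at most $s$ such that each ball $B(y,s/\beta)$ lies in one part with probability at least $1/2$. A \emph{dendrogram metric} is an ultrametric: $\tau_{yz}$ is the height of the lowest common ancestor of $y$ and $z$. It has $\beta=1$, since its balls of radius $s$ form such a partition. One can take $\beta=O(1)$ for shortest-path metrics of weighted planar graphs \cite{kpr,rao} and, using a randomly shifted grid, for points in the plane. Every metric has $\beta=O(\log K)$ \cite{bartal}.

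\section{Localized Gradient Fusion}

\textbf{LGFusion Overview.} The cloud computes a radius $\delta_z$ for each zone and selects disjoint balls $B(z,\delta_z)$. Within each selected ball, the zones fuse gradients to produce one anchor model. Every zone then takes a nearby anchor and, if needed, refines it on its unused samples.

\subsection{The Critical Radius}

Put $\bar L=\max\{L,2^{10}\mu\}$ and $s(r)=r\sqrt{\mu/\bar L}\le r/32$. A \emph{pool} $a$ is a nonempty set of zones. Its representative $c(a)$ is its first zone in a fixed order. An \emph{$r$-pooling} at $z$ is a partition $\cP$ of $B(z,r)$ into pools of diameter at most $s(r)$. If $L=\infty$, these pools are single zones.

A matrix $X$ whose rows $x_y$ are indexed by zones is \emph{$\tau$-Lipschitz} if $\|x_y-x_{y'}\|\le\tau_{yy'}$ for all $y,y'$. A \emph{witness} for an $r$-pooling $\cP$ is a $\tau$-Lipschitz matrix $X\in\R^{B(z,r)\times\cP}$ with
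\begin{equation}\label{eq:witness}
\|x_y\|\le r\quad\text{for all }y\in B(z,r),\qquad u_aX_{c(a),a}\ge\mu r^2\quad\text{for all }a\in\cP.
\end{equation}
Informally, column $a$ describes a direction that pool $a$ cannot resolve from its samples, at a cost of about $u_aX_{c(a),a}$. If every pool pays $\mu r^2$ in this way, a common shift of length $r$ can go unnoticed.

Call $r$ \emph{hard} for $z$ if every $r$-pooling at $z$ has a witness, and \emph{easy} otherwise. The \emph{critical radius} is
\[
\delta_z=\min\{2^j:\ j\in\mathbb Z,\ 2^j\text{ is easy for }z\}.
\]
It is well defined because
\begin{equation}\label{eq:range}
r\le G/(\mu\sqrt N)\ \Longrightarrow\ r\text{ is hard}\ \Longrightarrow\ r\le u_z/\mu .
\end{equation}
For the first implication, set every row equal to $(\mu r^2/u_a)_a$. For the second, apply \eqref{eq:witness} to the pool containing $z$.

\subsection{Fusion Weights}

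Let $\cP$ partition a set $B\subseteq Z$ into pools with weights $\lambda_a\ge0$. Define
\begin{equation}\label{eq:primal}
V_\cP(\lambda)=\sup\Big\{\sum_{a\in\cP}\lambda_a\big(2u_aX_{c(a),a}-\mu\|x_{c(a)}\|^2\big):\ X\in\R^{B\times\cP}\text{ is $\tau$-Lipschitz}\Big\}.
\end{equation}
Attach a multiplier $w_{yy'}\ge0$ to each constraint $\|x_y-x_{y'}\|^2\le\tau_{yy'}^2$, and let
\[
M=\mu\sum_a\lambda_a\be_{c(a)}\be_{c(a)}^\top+\sum_{\{y,y'\}}w_{yy'}(\be_y-\be_{y'})(\be_y-\be_{y'})^\top .
\]
The Lagrangian is $2\sum_a\lambda_au_aX_{c(a),a}-\operatorname{tr}(X^\top MX)+\sum w_{yy'}\tau_{yy'}^2$. Each vector $\lambda_a\be_{c(a)}$ lies in the range of $M$, so we can maximize column by column using the pseudoinverse $M^+$. The value \eqref{eq:primal} is finite and $X=0$ is strictly feasible. Strong duality therefore gives multipliers $w$ with
\begin{equation}\label{eq:dual}
V_\cP(\lambda)=\sum_a\lambda_a^2u_a^2M^+_{c(a),c(a)}+\sum_{\{y,y'\}}w_{yy'}\tau_{yy'}^2 .
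\end{equation}
We use these multipliers. The numbers $\mu\lambda_aM^+_{y,c(a)}$ take the place of the attention weights of SGFusion.

\subsection{LGFusion Training}

Alg.~\ref{alg:fuse} computes each gradient once and applies it to all models in $B$. Alg.~\ref{alg:main} calls it on disjoint balls, so no sample is used twice.

\begin{algorithm}[ht]
\caption{$\textsc{Fuse}(B,\cP,\lambda)$}\label{alg:fuse}
\begin{algorithmic}[1]
\STATE Compute $M$ as in \eqref{eq:dual}. Set $T=\lfloor n(B)/4\rfloor$, $p_a=n(a)/n(B)$, and $\theta_y^1=0$ for $y\in B$.
\FOR{$t=1,\dots,T$}
\STATE Draw a zone $y\in B$ with probability $n_y/n(B)$. Let $a$ be its pool.
\STATE If $y$ has now been drawn more than $n_y/2$ times, \textbf{abort} and return $0$ for every pool.
\STATE Zone $y$ computes $g_t\in\partial\ell(\theta^t_{c(a)},\xi)$ on its next unused sample $\xi$.
\STATE For all $y'\in B$: $\theta_{y'}^{t+1}\leftarrow\frac t{t+2}\big[\theta_{y'}^t-\frac{2\lambda_a}{(t+1)p_a}M^+_{y',c(a)}\,g_t\big]$.
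\ENDFOR
\STATE \textbf{Return} $\bar\theta_a=\frac2{T(T+1)}\sum_{t=1}^Tt\,\theta^t_{c(a)}$ for $a\in\cP$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{LGFusion}\label{alg:main}
\begin{algorithmic}[1]
\STATE Scan the zones by increasing $\delta_z$. Select $z$ if $B(z,\delta_z)$ is disjoint from all balls selected so far.
\FOR{each selected zone $z$}
\STATE Take a $\delta_z$-pooling $\cP$ with no witness and a probability vector $\lambda$ minimizing $V_\cP$.
\STATE Run $\textsc{Fuse}(B(z,\delta_z),\cP,\lambda)$ and form the anchor $\tilde\theta_z=\sum_a\lambda_a\bar\theta_a$.
\ENDFOR
\FOR{each zone $z$}
\STATE Take a selected zone $z'$ with $\delta_{z'}\le\delta_z$ whose ball meets $B(z,\delta_z)$.
\STATE If $\bar L\delta_z\le u_z$, set $\hat\theta_z=\tilde\theta_{z'}$.
\STATE Otherwise run SGD on $F_z$, projected onto $\{\|\theta\|\le G/\mu\}$ and started at the projection of $\tilde\theta_{z'}$. Use the last $n'=\lceil n_z/2\rceil$ samples and step size $13\delta_z/(2G\sqrt{n'})$. Let $\hat\theta_z$ be the average iterate.
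\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{Convergence Analysis}

\begin{assumption}\label{a:loss}
Each $\ell(\cdot,\xi)$ is convex and $G$-Lipschitz. If $L<\infty$, its gradient is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:sim}
$\|\theta_y^*-\theta_z^*\|\le\tau_{yz}$ for all $y,z\in Z$.
\end{assumption}
\begin{assumption}\label{a:size}
$N\ge2$, and $n_z\ge24\ln N$ for all $z\in Z$.
\end{assumption}

The ball of radius $G/\mu$ contains all minimizers. On this ball $F_z$ is $\mu$-strongly convex and $2G$-Lipschitz, as in \cite{sgf}. Assumption~\ref{a:size} makes an abort unlikely and is not used in the lower bounds.

For $\pi\in\R_{\ge0}^Z$, define the dimension-free minimax risks
\[
\cR(\pi)=\sup_{D,\ell}\ \inf_{(\hat\theta_z)}\ \sup_{(\mathcal D_z)}\ \sum_z\pi_z\,\E\,\cE_z(\hat\theta_z),\qquad \cR_z=\cR(\be_z).
\]
The suprema are subject to Assumptions~\ref{a:loss} and~\ref{a:sim}. The infimum is over all estimators, possibly randomized, that know $\ell$ and see all $N$ samples.

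\begin{theorem}[All zones at once]\label{thm:main}
Let $\psi_z=\min\{\bar L\delta_z^2,\,u_z\delta_z\}$, and let $\tau$ be $\beta$-padded.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:loss}--\ref{a:size}, LGFusion evaluates at most one gradient per sample, and $\E\,\cE_z(\hat\theta_z)\le169\,\psi_z$ for every $z\in Z$.
\item[(ii)] There is a universal $c_0>0$ such that $\cR_z\ge c_0\beta^{-2}\psi_z$ for every $z\in Z$. If $L=\infty$ or $L\le2^{10}\mu$, then $\cR_z\ge c_0\psi_z$ for every metric.
\end{enumerate}
\end{theorem}

\begin{theorem}[Every weighting]\label{thm:weights}
Let $L=\infty$. For $X\in\R^{Z\times Z}$ put $\epsilon_z(X)=2u_zX_{zz}-\mu\|x_z\|^2$, and let
\[
V(\pi)=\max\Big\{\sum_z\pi_z\epsilon_z(X):\ X\text{ is $\tau$-Lipschitz and }\epsilon_z(X)\ge0\text{ for all }z\Big\}.
\]
Under Assumption~\ref{a:size}, $2^{-15}V(\pi)\le\cR(\pi)\le9V(\pi)$ for every metric and every $\pi$. One call to \textsc{Fuse} attains the upper bound.
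\end{theorem}

We begin with the upper bounds. The \emph{ideal run} of \textsc{Fuse} has an unlimited supply of fresh samples and omits the abort step. It can be coupled with the actual run so that the two agree unless the latter aborts.

\begin{lemma}\label{lem:fuse}
Let $F_a=\sum_{y\in a}n_yF_y/n(a)$. The ideal run satisfies
\[
\E\sum_a\lambda_a\big[F_a(\bar\theta_a)-F_a(\theta^*_{c(a)})\big]\le8V_\cP(\lambda).
\]
The actual run aborts with probability at most $1/N$.
\end{lemma}

\begin{proof}
Stack the models as the rows of $\Theta^t$ and the minimizers as the rows of $\Theta^*$. Write $\|\Theta\|_M^2=\operatorname{tr}(\Theta^\top M\Theta)$. If pool $a$ is drawn at step $t$, let $H_t=(\lambda_a/p_a)\be_{c(a)}g_t^\top$. Put $A_t=t(t+1)/2$ and $S_t=\sum_{i\le t}iH_i$. By induction, $\Theta^t=-M^+S_{t-1}/A_t$.

The columns of $S_t$ lie in the range of $M$, so
\[
\Phi_t:=\min_\Theta\Big\{\langle S_t,\Theta\rangle+\frac{A_t}2\|\Theta\|_M^2\Big\}=-\frac{\|S_t\|_{M^+}^2}{2A_t},\qquad\Phi_0:=0.
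\]
Expand $S_t=S_{t-1}+tH_t$. Since $A_{t-1}^{-1}-A_t^{-1}\ge t/A_t^2$ for $t\ge2$, $S_0=0$, and $t^2\le2A_t$, we get
\[
\Phi_t-\Phi_{t-1}\ge t\big(\langle H_t,\Theta^t\rangle+\tfrac12\|\Theta^t\|_M^2\big)-\|H_t\|_{M^+}^2 .
\]
Sum over $t$ and bound $\Phi_T$ by the value at $\Theta^*$:
\begin{equation}\label{eq:regret}
\sum_{t=1}^Tt\big[\langle H_t,\Theta^t-\Theta^*\rangle+\tfrac12\|\Theta^t\|_M^2-\tfrac12\|\Theta^*\|_M^2\big]\le\sum_{t=1}^T\|H_t\|_{M^+}^2 .
\end{equation}
By convexity of $\ell$ and Assumption~\ref{a:sim}, the expectation of the bracket given the past is at least
\[
\sum_a\lambda_a\big[F_a(\theta^t_{c(a)})-F_a(\theta^*_{c(a)})\big]-\tfrac12\sum w_{yy'}\tau_{yy'}^2 .
\]
Also $\E\|H_t\|_{M^+}^2\le n(B)\sum_a\lambda_a^2u_a^2M^+_{c(a),c(a)}$ and $T/A_T\le8/n(B)$. Dividing \eqref{eq:regret} by $A_T$ and applying Jensen's inequality and \eqref{eq:dual} proves the first claim.

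The number of draws of zone $y$ is binomial with mean at most $n_y/4$. By the Chernoff bound, it exceeds $n_y/2$ with probability at most $e^{-n_y/12}\le N^{-2}$. A union bound proves the second claim.
\end{proof}

\begin{lemma}\label{lem:anchor}
Every anchor satisfies $\E\|\tilde\theta_z-\theta_z^*\|^2\le(11\delta_z)^2$.
\end{lemma}

\begin{proof}
Write $r=\delta_z$. The $\tau$-Lipschitz matrices with row norms at most $r$ form a compact convex set. Since $\cP$ has no witness, the minimax theorem gives a probability vector $\lambda'$ with $\sum_a\lambda_a'u_aX_{c(a),a}\le\mu r^2$ throughout this set.

Let $X$ be any $\tau$-Lipschitz matrix, and put $b=\min_a\|x_{c(a)}\|$. All its rows have norm at most $b+2r$, so $rX/(b+2r)$ belongs to the set above. The objective in \eqref{eq:primal} at $\lambda'$ is thus at most $2\mu r(b+2r)-\mu b^2\le5\mu r^2$. Hence the vector $\lambda$ used by the algorithm has $V_\cP(\lambda)\le5\mu r^2$.

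For $y\in a$ we have $\cE_y(\theta^*_{c(a)})\le\mu r^2$. Indeed, if $L<\infty$ the left side is at most $\frac{L+\mu}2s(r)^2$, and if $L=\infty$ then $y=c(a)$. Lemma~\ref{lem:fuse} and strong convexity give, for the ideal run,
\[
\frac\mu2\,\E\sum_a\lambda_a\sum_{y\in a}\frac{n_y}{n(a)}\|\bar\theta_a-\theta_y^*\|^2\le41\mu r^2 .
\]
Each $\theta_y^*$ here is within $r$ of $\theta_z^*$. The ideal anchor therefore has mean squared error at most $(\sqrt{82}+1)^2r^2$. An abort adds at most $G^2/(\mu^2N)$, which is less than $r^2$ by \eqref{eq:range}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The zone $z'$ in Alg.~\ref{alg:main} exists by the greedy rule, and $\tau_{zz'}\le2\delta_z$. Lemma~\ref{lem:anchor} gives $\E\|\tilde\theta_{z'}-\theta_z^*\|^2\le(13\delta_z)^2$. If $\bar L\delta_z\le u_z$, smoothness bounds the expected excess risk by $169\bar L\delta_z^2$.

Otherwise, the last $n'$ samples of $z$ are independent of all anchors, and the stochastic gradients of $F_z$ have norm at most $2G$. The standard bound for projected SGD with step size $\eta$ gives
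\[
\E\,\cE_z(\hat\theta_z)\le\frac{(13\delta_z)^2}{2\eta n'}+2\eta G^2=\frac{26G\delta_z}{\sqrt{n'}}\le39u_z\delta_z.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:weights}]
Let $\cP$ be the partition of $Z$ into single zones. A small positive multiple of the identity is strictly feasible for $V(\pi)$. Dualizing the constraints $\epsilon_z(X)\ge0$ therefore gives $\lambda\ge\pi$ with $V_\cP(\lambda)=V(\pi)$. Since excess risks are nonnegative, the ideal run of $\textsc{Fuse}(Z,\cP,\lambda)$ has $\pi$-weighted risk at most $8V(\pi)$.

As $\cE_z(0)\le G^2/(2\mu)$, an abort adds at most $\|\pi\|_1G^2/(2\mu N)$. The matrix $X_{yz}=G^2/(\mu Nu_z)$ has equal rows and $\epsilon_z(X)=G^2/(\mu N)$ for all $z$. Thus
\begin{equation}\label{eq:floor}
V(\pi)\ge\|\pi\|_1G^2/(\mu N),
\end{equation}
and the total risk is at most $9V(\pi)$.
\end{proof}

\subsection{Optimality Analysis}

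We want the minimizers to form a scaled copy of the rows of $X$, with each column placed in an unknown direction. The obstacle is that the minimizer of a zone then involves the directions of other pools, and its loss could reveal them.

We prevent this by using several shrinking copies of $X$. Each direction in copy $k+1$ is a secret sharing of all directions in copy $k$. A zone's distribution determines the secret, but the samples reveal too few shares. The last copy is so small that it need not respect the shape of $X$, which ends the recursion.

\begin{lemma}\label{lem:hard}
Let $\mathcal A$ be a finite list of pools, which may overlap or repeat. Let $X,\Gamma\in\R_{\ge0}^{Z\times\mathcal A}$ have rows $x_y,\gamma_y$. Suppose that $X$ is $\tau$-Lipschitz and that, for every zone $y$:
\begin{enumerate}
\item[(a)] $\sum_a\Gamma_{ya}^2/u_a^2\le1$;
\item[(b)] $\mu\|x_y\|^2\le2\langle\gamma_y,x_y\rangle$;
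\item[(c)] whenever $\Gamma_{ya}>0$, we have $y\in a$, $\mu X_{ya}\le2\Gamma_{ya}$ and, if $L<\infty$, $144\,\Gamma_{ya}\le LX_{ya}$.
\end{enumerate}
If $L>0$, there are a loss and a prior on $(\mathcal D_y)$, satisfying Assumptions~\ref{a:loss} and~\ref{a:sim}, under which every estimator has
\[
\E\,\cE_y(\hat\theta_y)\ge2^{-14}\langle\gamma_y,x_y\rangle\qquad\text{for all }y\in Z.
\]
\end{lemma}

\begin{proof}
We read $1/L$ as $0$ when $L=\infty$.

\emph{Step 1: keys.} Choose $\bar k\ge1$ with $2^{-\bar k}(\|x_y\|+\|x_z\|)\le\tau_{yz}$ for all $y\ne z$. Choose primes $4N<q_0<q_1<\dots<q_{\bar k}$. Take them large enough that, for each $k\ge1$, there is an injection $\mathrm{enc}_k$ into $\mathbb F_{q_k}$ from the set of $\mathcal A$-tuples of polynomials of degree at most $N$ over $\mathbb F_{q_{k-1}}$.

A \emph{key} $Q$ consists of polynomials $Q_{a,k}$ over $\mathbb F_{q_k}$ of degree at most $n(a)$, for $a\in\mathcal A$ and $0\le k\le\bar k$, such that
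\[
Q_{a,k}(0)=\mathrm{enc}_k\big((Q_{b,k-1})_{b\in\mathcal A}\big)\qquad\text{for all }a\text{ and all }k\ge1.
\]
The prior draws all remaining coefficients independently and uniformly.

Take an orthonormal basis $\be(a,k,i,f)$, with $1\le i\le4n(a)$ and $f\in\mathbb F_{q_k}$. A key defines the orthonormal vectors
\[
v_{a,k}=\frac1{\sqrt{4n(a)}}\sum_{i=1}^{4n(a)}\be\big(a,k,i,Q_{a,k}(i)\big).
\]
Primed symbols refer to a second key $Q'$. Put $\Delta_{a,k}=1-\langle v_{a,k},v'_{a,k}\rangle$. Distinct polynomials of degree at most $n(a)$ agree in at most $n(a)$ points. So $\Delta_{a,k}=0$ if $Q_{a,k}=Q'_{a,k}$, and $\Delta_{a,k}\in[3/4,1]$ otherwise. Any difference at level $k$ changes every constant term at level $k+1$. Hence
\begin{equation}\label{eq:cascade}
\Delta_{b,k}\le2\Delta_{a,k+1}\qquad\text{for all }a,b\in\mathcal A\text{ and }k<\bar k.
\end{equation}

\emph{Step 2: intended minimizers and samples.} Let $\alpha=1/288$. Let $X^{(k)}=X$ for $k<\bar k$, and $X^{(\bar k)}_{ya}=X_{ya}\mathbf 1[\Gamma_{ya}>0]$. Define
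\[
\theta_y=\alpha\sum_{k,a}2^{-k}X^{(k)}_{ya}v_{a,k},\qquad
\bar\zeta_y=36\alpha\sum_{k,a}2^{-k}\Gamma_{ya}v_{a,k},\qquad
h_y=\bar\zeta_y-\mu\theta_y .
\]
By the choice of $\bar k$, $\|\theta_y-\theta_z\|\le3\alpha\tau_{yz}\le\tau_{yz}$. Conditions (a) and (b) give $\|\gamma_y\|\le G$ and $\mu\|x_y\|\le2G$, so $\|h_y\|\le G/2$. By orthonormality, $\|h_y\|$ does not depend on the key.

A sample of zone $y$ is a pair $(y,\zeta)$. To generate it, draw a uniform index $i_a\in\{1,\dots,4n(a)\}$ for each $a\ni y$ and set
\[
\zeta=36\alpha\sum_k\sum_{a\ni y}2^{-k}\Gamma_{ya}\sqrt{4n(a)}\;\be\big(a,k,i_a,Q_{a,k}(i_a)\big).
\]
Its mean is $\bar\zeta_y$, and (a) gives $\|\zeta\|^2\le G^2/12$.

\emph{Step 3: the true key beats every other key.} Fix $y$ and put
\[
\Sigma=\Sigma(Q,Q')=\sum_{k,a}4^{-k}\Gamma_{ya}X_{ya}\Delta_{a,k}.
\]
Then $\langle\bar\zeta_y,\theta_y-\theta_y'\rangle=36\alpha^2\Sigma$. For $k<\bar k$, condition (b) and \eqref{eq:cascade} give
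\[
\mu\sum_bX_{yb}^2\Delta_{b,k}\le2\langle\gamma_y,x_y\rangle\max_b\Delta_{b,k}\le4\sum_a\Gamma_{ya}X_{ya}\Delta_{a,k+1}.
\]
At level $\bar k$, condition (c) gives $\mu(X^{(\bar k)}_{ya})^2\le2\Gamma_{ya}X_{ya}$. Summing with weights $4^{-k}$ yields $\mu\langle\theta_y,\theta_y-\theta_y'\rangle\le(16+2)\alpha^2\Sigma$. Therefore
\begin{equation}\label{eq:mono}
\langle h_y,\theta_y-\theta_y'\rangle\ge18\alpha^2\Sigma .
\end{equation}

Suppose $L<\infty$. Adding \eqref{eq:mono} for $(Q,Q')$ and for $(Q',Q)$ shows that $\langle h_y-h_y',\theta_y-\theta_y'\rangle\ge0$. It follows that $\|h_y-h_y'\|\le\|\bar\zeta_y-\bar\zeta_y'\|$. Using $\|h_y\|=\|h_y'\|$ and (c),
\[
\langle h_y,h_y-h_y'\rangle=\tfrac12\|h_y-h_y'\|^2\le(36\alpha)^2\sum_{k,a}4^{-k}\Gamma_{ya}^2\Delta_{a,k}\le9\alpha^2L\Sigma .
\]
Thus, whether or not $L$ is finite, the points $o_y=\theta_y-h_y/L$ satisfy
\begin{equation}\label{eq:gap}
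\langle h_y,o_y-o_y'\rangle\ge9\alpha^2\Sigma(Q,Q')\ge0 .
\end{equation}

\emph{Step 4: the loss.} Let $C_y$ be the convex hull of the points $o_y$ over all keys, and let $\Pi_y$ be the projection onto $C_y$. Define
\[
\omega(v)=\max_{\|g\|\le G/2}\Big\{\langle g,v\rangle-\frac{\|g\|^2}{2L}\Big\},\qquad
\phi_y(\theta)=\min_{o\in C_y}\omega(\theta-o),\qquad
\ell\big(\theta,(y,\zeta)\big)=\phi_y(\theta)-\langle\zeta,\theta\rangle .
\]
The function $\phi_y$ is convex. Its conjugate is $(1/L)$-strongly convex with domain $\{\|g\|\le G/2\}$, so $\phi_y$ is $(G/2)$-Lipschitz and $L$-smooth. Hence $\ell$ satisfies Assumption~\ref{a:loss}. It does not depend on the key.

Since $\omega(v)$ is an increasing function of $\|v\|$,
\[
\phi_y(\theta)=\omega(\theta-\Pi_y\theta)\ge\langle h_y,\theta-\Pi_y\theta\rangle-\frac{\|h_y\|^2}{2L},\qquad
\phi_y(\theta_y)\le\omega(h_y/L)=\frac{\|h_y\|^2}{2L}.
\]
It follows that, for every $\theta$,
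\begin{align}
F_y(\theta)-F_y(\theta_y)&=\phi_y(\theta)-\phi_y(\theta_y)-\langle h_y,\theta-\theta_y\rangle+\tfrac\mu2\|\theta-\theta_y\|^2\nonumber\\
&\ge\langle h_y,o_y-\Pi_y\theta\rangle.\label{eq:excess}
\end{align}
The right side is nonnegative by \eqref{eq:gap}. So $\theta_y^*=\theta_y$, and Assumption~\ref{a:sim} holds.

\emph{Step 5: the data do not determine level $0$.} Condition on all sampled indices, which are independent of the key. The data are then a function of the values of each $Q_{a,k}$ at no more than $n(a)$ distinct nonzero points. Call these the revealed values.

Fix $k\ge1$ and condition on the lower levels. The polynomials $Q_{a,k}$ are independent and uniform subject to their constant terms. By polynomial interpolation, their revealed values are independent and uniform, whatever those constant terms are. By induction on $k$, the revealed values at levels $1,\dots,\bar k$ are jointly independent of level $0$. Given all revealed values, each $Q_{a,0}$ is therefore uniform on a set of at least $q_0\ge5$ polynomials.

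Given an estimate $\hat\theta_y$, write $\Pi_y\hat\theta_y$ as a convex combination of the points $o_y'$, and draw a key $Q'$ with these coefficients. This key depends on $Q$ only through the data. So $Q'_{a,0}\ne Q_{a,0}$ with probability at least $4/5$, and $\E\Delta_{a,0}\ge3/5$. By \eqref{eq:excess} and \eqref{eq:gap},
\[
\E\,\cE_y(\hat\theta_y)\ge9\alpha^2\,\E\,\Sigma(Q,Q')\ge\tfrac{27}5\alpha^2\langle\gamma_y,x_y\rangle\ge2^{-14}\langle\gamma_y,x_y\rangle.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:weights}]
Let $X$ attain $V(\pi)$. Its diagonal is nonnegative, so taking entrywise absolute values preserves both feasibility and value. Apply Lemma~\ref{lem:hard} with single-zone pools and $\Gamma=\operatorname{diag}(u_z)$. Condition (a) is immediate, and (b) and (c) follow from $\epsilon_z(X)\ge0$. Finally, $\langle\gamma_z,x_z\rangle\ge\epsilon_z(X)/2$.
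\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The radius $r=\delta_z/2$ is hard for $z$. Write $B=B(z,r)$ and $s=s(r)$.

\emph{Case $L>2^{10}\mu$.} Restrict a $\beta$-padded random partition at scale $s$ to $B$. Its outcomes are $r$-poolings $\cP_j$, with probabilities $\sigma_j$. If $L=\infty$, use instead the partition into single zones and put $\beta=1$. Let $a_j(y)$ be the pool of $y$ in $\cP_j$, and let
\[
b_y^j=\min\big\{s/\beta,\ \operatorname{dist}(y,B\setminus a_j(y))\big\},
\]
where the distance to the empty set is infinite. Call $y$ \emph{padded} in $\cP_j$ if $b_y^j=s/\beta$. Each $y\in B$ is padded with probability at least $1/2$. The map $y\mapsto b_y^j\be_{a_j(y)}$ is $\sqrt2$-Lipschitz. Indeed, $b^j$ is $1$-Lipschitz within a pool, and $b_y^j,b_{y'}^j\le\tau_{yy'}$ when $y$ and $y'$ lie in different pools.

Let $X^j$ be a witness for $\cP_j$, made nonnegative by taking absolute values. Put $\eta=1/(32\beta)$ and $d=\eta r$, so that $s/\beta\le d$. Define
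\[
\tilde x_y^j=\eta x_y^j+b_y^j\be_{a_j(y)}.
\]
These rows have norm at most $2d$ and are $2$-Lipschitz in $y$. Suppose $y$ is padded and $a=a_j(y)$. Since $X^j_{ya}\ge\max\{0,X^j_{c(a),a}-s\}$,
\[
\tilde X^j_{ya}\ge\max\big\{s/\beta,\ \eta X^j_{c(a),a}\big\}>0 .
\]
For these pairs $(y,a)$ set $\tilde\Gamma^j_{ya}=5\mu d^2/\tilde X^j_{ya}$, and set all other entries of $\tilde\Gamma^j$ to zero. By \eqref{eq:witness}, the nonzero entries satisfy
\[
\tilde\Gamma^j_{ya}\le5\eta u_a\le u_a,\qquad
\frac{5\mu}4\le\frac{\tilde\Gamma^j_{ya}}{\tilde X^j_{ya}}\le\frac{5\mu d^2\beta^2}{s^2}=\frac{5L}{1024}\le\frac L{144},
\]
where the upper bound on the ratio is needed only for finite $L$.

Place the matrices $\sqrt{\sigma_j}\tilde X^j$ side by side to form $X$, and form $\Gamma$ from the $\sqrt{\sigma_j}\tilde\Gamma^j$ in the same way. Append one more column, with pool $\{z\}$. In $X$, every entry of this column is $d$. In $\Gamma$, its only nonzero entry is $\min\{Ld/144,u_z\}$, in row $z$. This entry is at least $\mu d$ by \eqref{eq:range}. Now (c) holds, the sum in (a) is at most $2$, and (b) holds because
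\[
\mu\|x_y\|^2\le5\mu d^2\le2\langle\gamma_y,x_y\rangle\qquad(y\in B).
\]

Finally, multiply row $y$ of both matrices by $\chi_y=\frac14\max\{0,1-\tau_{zy}/r\}$, and give zones outside $B$ zero rows. This preserves (b) and (c) and establishes (a). Before scaling, the rows of $X$ were $2$-Lipschitz with norm at most $r$. The function $\chi$ is at most $1/4$, is $1/(4r)$-Lipschitz, and vanishes outside $B$. So the final $X$ is $\tau$-Lipschitz on $Z$. Lemma~\ref{lem:hard} gives
\[
\cR_z\ge2^{-18}\,d\min\{Ld/144,u_z\}\ge c_0\beta^{-2}\psi_z .
\]

\emph{Case $L\le2^{10}\mu$.} Here $s=r/32$. Put $d=r/64$. The set $a=B(z,d)$ is a pool in some $r$-pooling, so \eqref{eq:witness} gives $\mu r\le u_a$. In dimension one, let $\ell(\theta,\zeta)=-\zeta\theta$ with $\zeta\in\{-G,G\}$. Consider the two instances in which the mean of $\zeta$ in zone $y$ is $\pm\mu\max\{0,d-\tau_{zy}\}$, with one common sign. Both satisfy Assumptions~\ref{a:loss} and~\ref{a:sim}, and $\theta_z^*=\pm d$.

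The Kullback--Leibler divergence between the two laws of the data is at most $3\mu^2d^2/u_a^2\le3/4096$. By Pinsker's inequality, under a uniform sign every estimate errs by at least $d$ with probability at least $2/5$. Thus $\cR_z\ge\mu d^2/5\ge c_0\psi_z$.
\end{proof}

\subsection{Complexity Analysis}

LGFusion evaluates at most $N$ gradients in total, the same as one pass of local training.

Preprocessing uses only $\tau$, the sample sizes, $G$, $\mu$ and $L$. By \eqref{eq:range}, each zone has $O(\log N)$ candidate radii. Testing for a witness and minimizing $V_\cP$ are convex programs. There is no need to test all poolings: both halves of Theorem~\ref{thm:main} remain valid if hardness is defined using only the poolings in the proof of (ii). That is a single pooling if $L=\infty$ or $L\le2^{10}\mu$. Otherwise, draw $O(\log K)$ partitions with padding probability $3/4$, which the cited constructions provide with $\beta$ of the same order. By Hoeffding's inequality, with high probability every zone is padded in at least half of them.

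A step of \textsc{Fuse} costs the server $O(K)$ vector operations. On a dendrogram this can be reduced to $O(\log K)$. Link the first zone of each ball of radius $2^j$ to the first zone of the enclosing ball of radius $2^{j+1}$, whenever the two differ. This gives a spanning tree whose path lengths are at most $8\tau_{yz}$. Keep only its constraints in \eqref{eq:primal}. If $X$ satisfies them, then $X/8$ is $\tau$-Lipschitz, so by concavity $V_\cP$ grows by at most a factor of $8$.

The matrix $M$ is now supported on a forest, and it is invertible once components with zero weight $\lambda$ are discarded. Recursive splitting at centroids, as in nested dissection \cite{lrt}, gives $M^{-1}=\sum_if_if_i^\top$ with each zone in the support of $O(\log K)$ vectors $f_i$. The server stores the products $f_i^\top S_t$. Each update or model lookup touches $O(\log K)$ of them. The averaged outputs are linear in the gradients and need one accumulator per pool and one final solve.

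\section{Evaluation on Dendrograms}

We now evaluate the rates explicitly. Call a dendrogram metric \emph{balanced} if $m(t)=n(B(z,t))$ does not depend on $z$.

\begin{corollary}\label{cor:tree}
For a balanced dendrogram, let
\[
I(r)=G\int_0^r\frac{dt}{\sqrt{m(\max\{t,s(r)\})}},\qquad r_*=\inf\{r>0:\ I(r)\le\mu r^2\}.
\]
Then $r_*/3\le\delta_z\le8r_*$. Under Assumption~\ref{a:size}, $\cR_z\asymp\min\{\bar Lr_*^2,\,u_zr_*\}$ for every $L$.
\end{corollary}

\begin{proof}
Fix $r$ and write $s=s(r)$. For $j\ge0$ let $t_j=2^{-j}r$, $B_j(y)=B(y,\max\{t_j,s\})$ and $m_j=n(B_j(y))$. The sum $J=G\sum_jt_j/\sqrt{m_j}$ satisfies $I(r)\le J\le2I(r)$.

For any $r$-pooling, put
\[
X_{ya}=\tfrac13\sum_jt_j\sqrt{n(a)/m_j}\;\mathbf 1[a\subseteq B_j(y)].
\]
As a vector indexed by $a$, the $j$th summand has norm $t_j$. It is the same for $y$ and $y'$ when $t_j\ge\tau_{yy'}$, and otherwise the two versions are equal or orthogonal. So $\|x_y-x_{y'}\|\le\frac{2\sqrt2}3\tau_{yy'}$ and $\|x_y\|\le r$. Also $u_aX_{c(a),a}=J/3$. Hence $r$ is hard if $I(r)\ge3\mu r^2$.

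Conversely, pool by balls of radius $s$, and let $X$ be $\tau$-Lipschitz with row norms at most $r$. Telescope $x_{c(a)}$ along the representatives of the balls $B_j(c(a))$. The $j$th term has norm at most $2t_j$ and is shared by the $m_j/m(s)$ pools in that ball. By Cauchy--Schwarz, the average over these pools of its $a$th coordinate is at most $2t_j\sqrt{m(s)/m_j}$. So the average of $u_aX_{c(a),a}$ over all pools is at most $2J$. Hence $r$ is easy if $4I(r)<\mu r^2$.

The function $I(r)/r$ is nonincreasing. Therefore all $r<r_*/3$ are hard and all $r>4r_*$ are easy. Theorem~\ref{thm:main} with $\beta=1$ completes the proof.
\end{proof}

\textbf{A uniform distance bound.} Take the setting of \cite{sgf}: $L=\infty$ and $\tau_{yz}=\tau$ for all $y\ne z$. Let every zone have $n$ samples, and put $u=G/\sqrt n$ and $\rho=\mu\tau/u$. For $\rho\le1$,
\begin{equation}\label{eq:sqrt}
\cR(\mathbf 1/K)\asymp\frac{G^2}{\mu n}\Big(\rho+\frac1K\Big),\qquad
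\cR_z\asymp\frac{G^2}{\mu n}\sqrt{\rho+\frac1K}.
\end{equation}
The second rate follows from Corollary~\ref{cor:tree}, since $I(r)=ur$ for $r\le\tau$ and $I(r)=u\tau+u(r-\tau)/\sqrt K$ for $r\ge\tau$.

For the first rate, let $b$ be the smallest row norm of a feasible $X$. Comparing each row with that row gives $\sum_zX_{zz}\le\sqrt Kb+K\tau$. Thus
\[
V(\mathbf 1/K)\le\max_{b\ge0}\big\{2ub/\sqrt K+2u\tau-\mu b^2\big\}=u^2/(\mu K)+2u\tau .
\]
The reverse bound, up to a constant, follows from \eqref{eq:floor} and from taking $X$ to be $\tau/2$ times the identity. The two rates in \eqref{eq:sqrt} are compatible because different zones have different worst cases.

\textbf{Growing neighborhoods.} Suppose instead that $m(t)\asymp n(1+t/\tau)^\nu$ for $t\le u/\mu$, with $\nu\ne2$ and $\rho=\mu\tau/u\le1$. Up to constants depending on $\nu$, Corollary~\ref{cor:tree} gives the risk relative to local training as $\rho^{2\nu/(\nu+2)}$ if $L\asymp\mu$, and as $\rho^{\min\{\nu/(\nu+2),\,1/2\}}$ if $L=\infty$. Without smoothness, the benefit of having more similar zones stops growing at $\nu=2$.

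\section{Discussion}

Theorem~\ref{thm:main} bears on the question of zone granularity raised in \cite{sgf}. Up to the factors in the theorem, zone $z$ needs no data from beyond distance $\delta_z$. Within that range, groups of zones of diameter $\delta_z\sqrt{\mu/\bar L}$ can be merged.

The results have several limits. The metric $\tau$ is assumed known. The lower bounds use a very large finite dimension, so better rates may hold in low dimension or for special losses. We count gradients and server operations and do not minimize communication rounds; the steps of \textsc{Fuse} are sequential. Theorems~\ref{thm:main} and~\ref{thm:weights} use different runs, and we do not claim that one run is optimal for every $\pi$. Finally, for general metrics with $2^{10}\mu<L<\infty$, we have not determined whether the factor $\beta^2=O(\log^2K)$ can be removed.

\section{Conclusions}

The minimax risk of each zone is governed by its critical radius, which depends only on the similarity metric, the sample sizes and the regularity of the loss. LGFusion reaches these risks for all zones in one run with at most one gradient per sample. On dendrograms and planar maps, and on every metric for Lipschitz losses, collecting all data centrally and spending unlimited computation on one zone improves its worst-case risk by at most a universal constant.

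\begin{thebibliography}{99}
\bibitem{jiang} X.~Jiang et al., ``Zone-based federated learning for mobile sensing data,'' in \emph{IEEE PerCom}, 2023.
\bibitem{sgf} K.~Nguyen, K.~Tran, N.~Phan, C.~Borcea, R.~Jin, and I.~Khalil, ``SGFusion: Stochastic geographic gradient fusion in federated learning,'' arXiv:2510.23455, 2025.
\bibitem{even} M.~Even, L.~Massouli\'e, and K.~Scaman, ``Sample optimality and all-for-all strategies in personalized federated and collaborative learning,'' arXiv:2201.13097, 2022.
\bibitem{chen} S.~Chen, Q.~Zheng, Q.~Long, and W.~J.~Su, ``Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?'' \emph{JMLR}, vol.~24, 2023.
\bibitem{kiselman} Y.~Kiselman and K.~Y.~Levy, ``SP-CACW: Convergence-aware client weighting for selfish personalized learning,'' arXiv:2606.29322, 2026.
\bibitem{fermanian} J.-B.~Fermanian, B.~Le~Bars, and A.~Bellet, ``Adaptive personalized federated learning via multi-task averaging of kernel mean embeddings,'' arXiv:2603.02233, 2026.
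\bibitem{evgeniou} T.~Evgeniou, C.~A.~Micchelli, and M.~Pontil, ``Learning multiple tasks with kernel methods,'' \emph{JMLR}, vol.~6, 2005.
\bibitem{cavallanti} G.~Cavallanti, N.~Cesa-Bianchi, and C.~Gentile, ``Linear algorithms for online multitask classification,'' \emph{JMLR}, vol.~11, 2010.
\bibitem{wang} W.~Wang, J.~Wang, M.~Kolar, and N.~Srebro, ``Distributed stochastic multi-task learning with graph regularization,'' arXiv:1802.03830, 2018.
\bibitem{xiao} L.~Xiao, ``Dual averaging methods for regularized stochastic learning and online optimization,'' \emph{JMLR}, vol.~11, 2010.
\bibitem{sun} J.~Sun, S.~Boyd, L.~Xiao, and P.~Diaconis, ``The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem,'' \emph{SIAM Review}, vol.~48, 2006.
\bibitem{mettu} R.~R.~Mettu and C.~G.~Plaxton, ``The online median problem,'' \emph{SIAM J. Comput.}, vol.~32, 2003.
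\bibitem{shamir} A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, 1979.
\bibitem{bairaktari} K.~Bairaktari, G.~Blanc, L.-Y.~Tan, J.~Ullman, and L.~Zakynthinou, ``Multitask learning via shared features: Algorithms and hardness,'' in \emph{COLT}, 2023.
\bibitem{feldman} V.~Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{NeurIPS}, 2016.
\bibitem{kpr} P.~Klein, S.~A.~Plotkin, and S.~Rao, ``Excluded minors, network decomposition, and multicommodity flow,'' in \emph{STOC}, 1993.
\bibitem{rao} S.~Rao, ``Small distortion and volume preserving embeddings for planar and Euclidean metrics,'' in \emph{SoCG}, 1999.
\bibitem{bartal} Y.~Bartal, ``Probabilistic approximation of metric spaces and its algorithmic applications,'' in \emph{FOCS}, 1996.
\bibitem{lrt} R.~J.~Lipton, D.~J.~Rose, and R.~E.~Tarjan, ``Generalized nested dissection,'' \emph{SIAM J. Numer. Anal.}, vol.~16, 1979.
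\end{thebibliography}

\end{document}
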